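# The highest breakdown point for the normal multivariate linear model with proportionally many predictors and responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many outliers can be tolerated when estimating the coefficients of a multivariate linear model with $n$ observations, $p$ predictors and $q$ responses. Predictors and errors are centered normal with unknown covariance matrices, $p/n\to\alpha>0$ and $q/n\to\gamma>0$ with $\alpha+\gamma<1$, and whole observations may be replaced after inspection of the sample. We find an explicit threshold for the fraction of outliers. Below it, with probability tending to one, an equivariant estimate has a standardized error bounded independently of the dimensions, and equals least squares on the clean sample. Above it, no estimate, equivariant or not, has an error bounded uniformly in the parameters. The threshold is strictly larger than the value $(1-\alpha-\gamma)/2$ guaranteed for τ-estimates. The estimate attaining it is not meant for practical computation.

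*AMS subject classification:* 62F35; 62H12; 62J05

*Keywords:* Multivariate regression; Breakdown point; Equivariance; High dimension

## 1. Introduction

Consider the multivariate linear model (MLM)

$$y_i=B_0'x_i+u_i,\qquad 1\le i\le n, \tag{1.1}$$

with $x_i\in\mathbb R^p$, $y_i\in\mathbb R^q$ and errors $u_i$ having covariance matrix $\Sigma_0$. Put $d=p+q$, and let $Z=(X,Y)$ be the $n\times d$ data matrix. A single bad row can ruin the least squares estimate (LSE) of $B_0$. We ask how many bad rows the best estimate can withstand.

Most equivariant robust proposals estimate $B_0$ together with $\Sigma_0$. They include the S-estimates of Bilodeau and Duchesne [2], the trimmed estimates of Agulló et al. [1] and the MM-estimates of Kudraszow and Maronna [12]. García Ben, Martínez and Yohai [10] introduced τ-estimates for the MLM in order to combine robustness with normal efficiency. For samples in general position, their best lower bound on the breakdown point is

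$$\frac{n-p-q+1}{2n}, \tag{1.2}$$

both for the coefficients and for the covariance matrix. Thus each additional response costs half an outlier.

For equivariant estimates of scatter such a loss is unavoidable (Davies [5]). For the coefficients, the classical upper bound is $(\lfloor (n-p)/2\rfloor+1)/n$, which does not involve $q$ (Rousseeuw and Leroy [18], Müller [14]). Rousseeuw [17] discussed the corresponding gap for multivariate location. More recently, Gao [9] obtained minimax rates for the MLM, and Depersin and Lecué [6] obtained rates for location in the Mahalanobis norm. These results require a small fraction of outliers and a sample that is large relative to the dimension. Chen and Cherapanamjeri [4] found barriers to equivariant estimation of a mean under heavy tails. None of these works locates the point at which estimation of $B_0$ becomes impossible.

In this paper we find that point for centered normal predictors and errors with unknown covariance matrices, when $p/n\to\alpha>0$, $q/n\to\gamma>0$ and $\alpha+\gamma<1$. It is

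$$\varepsilon_0(\alpha,\gamma)=1-\sup_{k\ge2}a_k,\qquad a_k=\min_{t\ge1}\left\{\frac{t+1}{2k}+\frac{(k-1)\alpha+(k-2)\gamma}{2t}\right\}, \tag{1.3}$$

where $k$ and $t$ are integers. Every smaller fraction of outliers is resisted by an equivariant estimate that equals the LSE on clean data with probability tending to one. No estimate of any kind resists a larger fraction.

The classical upper bound confronts two explanations of the same data, and corresponds to $k=2$. The other terms of (1.3) come from $k$ explanations that no single coefficient matrix can reconcile.

Several of our tools are borrowed. The count of overlaps is the argument behind Johnson's bound for codes [11]. Intersections of generic spans play a related role in list decoding (Brakensiek et al. [3]). Maronna and Yohai [13] gained efficiency by maximizing the likelihood under a robustness constraint. Our impossibility proof combines hidden directions [7], the second moment method for spiked models [16], the averaging behind the Hunt–Stein theorem, and concentration in the Hamming distance [19].

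Section 2 describes the function $\varepsilon_0$, and Section 3 defines the estimates. Section 4 bounds their finite sample breakdown point without assuming normality. Section 5 contains the main results. All proofs are in the Appendix.

## 2. The threshold

The following count motivates (1.3). Suppose that each of $k$ subsamples $S_1,\dots,S_k$, of size $an$, could be the clean one. If $S_j$ is generic and $|S_i\cap S_j|<d$, the observations in $S_i\cap S_j$ span a subspace of codimension $d-|S_i\cap S_j|$. These $k-1$ subspaces contain a common $p$-dimensional regression plane as soon as

$$\sum_{i\ne j}|S_i\cap S_j|\ge (k-1)p+(k-2)q .$$

The condition $a\ge a_k$ forces this inequality for some $j$.

**Theorem 1.** *(a) The function $\varepsilon_0$ is continuous on $[0,\infty)^2$, and $\varepsilon_0\le1-\sqrt{\alpha+\gamma}$. If $\alpha\le1$, then $a_2=(1+\alpha)/2$, so that $\varepsilon_0\le(1-\alpha)/2$.*

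*Suppose now that $\gamma>0$ and $\alpha+\gamma<1$. Then:*

*(b) $\varepsilon_0>(1-\alpha-\gamma)/2$.*

*(c) $\varepsilon_0=1-\sqrt{\alpha+\gamma}$ if and only if $\alpha+2\gamma\ge\sqrt{\alpha+\gamma}$. Otherwise the supremum in (1.3) is attained at a finite $k$.*

*(d) $\varepsilon_0=(1-\alpha)/2$ if $4\gamma\le(1-\alpha)(1-3\alpha)$, and $\varepsilon_0<(1-\alpha)/2$ if $\alpha+\gamma>1/3$.*

Table 1 illustrates the three regimes. In the first row the responses cost nothing. In the last row the threshold depends only on the total dimension. In the two middle rows neither upper bound in (a) is attained.

**Table 1.** The threshold, the limit of (1.2) and the two upper bounds

| $\alpha$ | $\gamma$ | $(1-\alpha-\gamma)/2$ | $\varepsilon_0$ | $(1-\alpha)/2$ | $1-\sqrt{\alpha+\gamma}$ | Extremal $k$ |
|---|---|---|---|---|---|---|
| 0.05 | 0.20 | 0.375 | **0.475** | 0.475 | 0.500 | 2 |
| 0.30 | 0.10 | 0.300 | **0.325** | 0.350 | 0.368 | 3 |
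| 0.50 | 0.10 | 0.200 | **0.217** | 0.250 | 0.225 | 4, 5 |
| 0.06 | 0.30 | 0.320 | **0.400** | 0.470 | 0.400 | $\infty$ |

## 3. Estimates based on regular subsamples

An *estimate* is a Borel function $T$ of $Z$ whose values are $p\times q$ matrices. It is *equivariant* if

$$T(XA_1,\ XC+YA_2)=A_1^{-1}\bigl(C+T(X,Y)A_2\bigr) \tag{3.1}$$

for all $C$ and all nonsingular $A_1,A_2$, whenever $X$ has rank $p$. We write $\|\cdot\|$ for the spectral norm. Inequalities between symmetric matrices refer to the positive semidefinite order.

For $A\subset\{1,\dots,n\}$, let $Z_A=(X_A,Y_A)$ consist of the rows indexed by $A$, and put

$$M_A=X_A'X_A,\qquad G_A=Z_A'Z_A,\qquad F_A(B)=(I_p,B)'M_A(I_p,B).$$

Thus $F_A(B)$ is the cross-product matrix of the fitted data $(X_A,X_AB)$.

Fix integers $0\le m<n$ and $\nu\ge0$, and a number $L\ge1$. Put $s=n-m$.

**Definition.** A set $S$ of $s$ indices is *regular* if $G_S$ is nonsingular and the following conditions hold.

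(R1) $M_S\le LM_A$ for all $A\subset S$ with $|A|\ge p+\nu$.

(R2) $G_S\le LG_A$ for all $A\subset S$ with $|A|\ge d+\nu$.

(R3) If $A_1,\dots,A_r\subset S$ satisfy $|A_i|<d+\nu$ and $\sum_i(d+2\nu-|A_i|)\le q$, there is a matrix $B$ such that $F_S(B)\le LG_{A_i}$ for all $i$.

Let $\widehat B=X^+Y$ be the LSE, where $X^+$ is the Moore–Penrose inverse, and let $\widehat\Sigma=(Y-X\widehat B)'(Y-X\widehat B)/n$. If no set is regular, put $T_{m,\nu,L}(Z)=\widehat B$. Otherwise $Z$ has rank $d$, and we define

$$T_{m,\nu,L}(Z)=\arg\min_B\ \operatorname{tr}\bigl\{\widehat\Sigma^{-1}(Y-XB)'(Y-XB)\bigr\} \tag{3.2}$$

subject to

$$F_S(B)\le L^3G_S\quad\text{for every regular }S. \tag{3.3}$$

The estimate never decides which subsample is clean. It is required to agree with all the regular ones, and the next theorem shows that this is possible.

**Theorem 2.** *Suppose that*

$$\frac mn\le\varepsilon_0\left(\frac{p+2\nu}{n},\frac qn\right). \tag{3.4}$$

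*Then (3.2)–(3.3) has a unique solution for every $Z$ that has a regular set, and $T_{m,\nu,L}$ is an equivariant estimate.*

## 4. Breakdown point

Let $\mathcal Z_m(Z)$ be the set of matrices that differ from $Z$ in at most $m$ rows. The finite sample breakdown point of Donoho and Huber [8] is

$$\varepsilon^*(Z,T)=\frac1n\min\Bigl\{m:\ \sup_{Z^*\in\mathcal Z_m(Z)}\|T(Z^*)\|=\infty\Bigr\}.$$

**Theorem 3.** *Let $0\le m\le n\,\varepsilon_0(p/n,q/n)$. For Lebesgue almost every $Z$ there is $L_0(Z)$ such that, for all $L\ge L_0(Z)$,*

$$\varepsilon^*(Z,T_{m,0,L})>m/n\qquad\text{and}\qquad T_{m,0,L}(Z)=\widehat B .$$

*The same holds for almost every sample with an intercept, that is, with $x_{ip}=1$ for all $i$.*

Consequently, if the sample has any given density, one fixed $L$ gives both conclusions with probability as close to one as desired.

For example, take $n=100$, $p=5$ and $q=20$. The bound (1.2) is $0.38$. Theorem 3 allows $m=47$, and so reaches the classical upper bound $0.48$. The two guarantees differ in one respect: (1.2) holds at every sample in general position, whereas for a fixed $L$ ours excludes a set of small probability.

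## 5. Optimality under the normal model

We make the following assumptions.

(A1) In (1.1), the vectors $x_i\sim N_p(0,M_0)$ and $u_i\sim N_q(0,\Sigma_0)$ are all independent. The parameter $\theta=(B_0,\Sigma_0,M_0)$ is unknown, with $\Sigma_0$ and $M_0$ positive definite.

(A2) $p/n\to\alpha>0$ and $q/n\to\gamma>0$, with $\alpha+\gamma<1$. Moreover $m=\lfloor\varepsilon n\rfloor$ for a fixed $\varepsilon\in(0,1)$.

Define the standardized error and its worst value under contamination by

$$\ell_\theta(B)=\bigl\|M_0^{1/2}(B-B_0)\Sigma_0^{-1/2}\bigr\|,\qquad \operatorname{Err}_m(T,Z,\theta)=\sup_{Z^*\in\mathcal Z_m(Z)}\ell_\theta(T(Z^*)).$$

Under A1 and A2, the standardized error of the LSE on clean data is of order one.

**Theorem 4.** *Assume A1, A2 and $\varepsilon<\varepsilon_0(\alpha,\gamma)$. There are constants $\delta>0$, $L$ and $C$, depending only on $(\alpha,\gamma,\varepsilon)$, such that $T=T_{m,\lceil\delta n\rceil,L}$ satisfies, for all large $n$ and all $\theta$,*

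$$P_\theta\bigl(\operatorname{Err}_m(T,Z,\theta)\le C\ \text{ and }\ T(Z)=\widehat B\bigr)\ge1-e^{-n}.$$

**Theorem 5.** *Assume A1, A2 and $\varepsilon>\varepsilon_0(\alpha,\gamma)$. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$, every estimate $T$ and every $K<\infty$, some $\theta$ satisfies*

$$P_\theta\bigl(\operatorname{Err}_m(T,Z,\theta)>K\bigr)\ge1-e^{-cn}.$$

**Corollary.** *Assume A1 and A2. If $\varepsilon<\varepsilon_0(\alpha,\gamma)$, there are equivariant estimates $T_n$ with $P_\theta(\varepsilon^*(Z,T_n)>\varepsilon)\to1$. If $\varepsilon>\varepsilon_0(\alpha,\gamma)$, this probability tends to zero for all equivariant estimates $T_n$. Both limits are uniform in $\theta$.*

Thus, in this model, neither equivariance nor full efficiency lowers the threshold. By Theorem 3, the first half of the Corollary also holds for any given sequence of sample densities. In this sense the normal model is least favorable.

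**Remark.** The proof of Theorem 5 uses outliers in both predictors and responses, and it uses that $M_0$ is unknown. We make no claim of optimality for fixed designs, or at $\varepsilon=\varepsilon_0$. The constant $C$ is not optimized, and (3.3) involves exponentially many subsamples.

## Appendix

### A.1. Theorem 1

**Proof of Theorem 1.** Put $\mu_k=(k-1)\alpha+(k-2)\gamma$.

(a) The arithmetic–geometric mean inequality and the choice $t=\max(1,\lceil\sqrt{k\mu_k}\rceil)$ give

$$\sqrt{\mu_k/k}\le a_k\le\sqrt{\mu_k/k}+1/k .$$

Hence $a_k\to\sqrt{\alpha+\gamma}$ uniformly on bounded sets. Each $a_k$ is continuous, because only finitely many $t$ matter on a bounded set. This proves the first two claims. If $k=2$ and $\alpha\le1$, the expression in (1.3) is nondecreasing in the integer $t$, which gives $a_2$.

(b) The choice $t=k-1$ shows that $a_k<(1+\alpha+\gamma)/2$. The limit of $a_k$ satisfies the same strict inequality, and therefore so does the supremum.

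(c) Let $a\ge1/2$. Then $a\ge a_k$ if and only if $2ta-t(t+1)/k\ge\mu_k$ for some $t\ge1$. The left side is largest at $t=\lfloor ka\rfloor$. Writing $f=ka-\lfloor ka\rfloor$, we find that $a\ge a_k$ is equivalent to

$$(k-2)(a^2-\alpha-\gamma)+a(2a-1)-\alpha+f(1-f)/k\ge0. \tag{A.1}$$

Take $a=\sqrt{\alpha+\gamma}$. The condition in (c) says that $a(2a-1)\ge\alpha$. If it holds, then $a\ge1/2$ and (A.1) holds for all $k$. If it fails, then either $a<1/2\le a_2$, or (A.1) fails for large $k$. In both cases some $a_k$ exceeds the limit $a$, so the supremum is attained.

(d) Take $a=a_2=(1+\alpha)/2$. Then $a^2-\alpha=(1-\alpha)^2/4$ and $a(2a-1)-\alpha=-\alpha(1-\alpha)/2$. So (A.1) holds for all $k\ge3$ if $4\gamma\le(1-\alpha)(1-3\alpha)$. Finally,

$$a_3=\min\{1/3+\alpha+\gamma/2,\ \ 1/2+\alpha/2+\gamma/4\},$$

which exceeds $a_2$ when $\alpha+\gamma>1/3$. □

### A.2. Theorem 2

**Proof of Theorem 2.** By (3.4) and Theorem 1(a),

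$$s\ge d+2\nu,\qquad 2s-n\ge p+2\nu. \tag{A.2}$$

Hence (R1) gives $M_S\le LM_{S\cap S'}\le LM_{S'}$ for any two regular sets $S$ and $S'$.

Choose a maximal family $S_1,\dots,S_k$ of regular sets whose pairwise intersections have fewer than $d+\nu$ elements. Every regular $S$ meets some $S_i$ in at least $d+\nu$ elements, and then $G_{S_i}\le LG_S$ by (R2). It is therefore enough to find $j$ and $B$ such that

$$F_{S_j}(B)\le LG_{S_i},\qquad1\le i\le k. \tag{A.3}$$

Indeed, (A.3) implies $F_S(B)\le LF_{S_j}(B)\le L^2G_{S_i}\le L^3G_S$.

If $k=1$, the LSE computed from $S_1$ satisfies (A.3). Let $k\ge2$, and let $n_l$ be the number of sets $S_i$ that contain $l$. For every integer $t$ we have $(n_l-t)(n_l-t-1)\ge0$, and so

$$\sum_j\sum_{i\ne j}|S_i\cap S_j|=\sum_ln_l(n_l-1)\ge2tks-t(t+1)n .$$

Take the $t$ that attains $a_k$ at $((p+2\nu)/n,q/n)$. By (3.4), some $j$ satisfies

$$\sum_{i\ne j}|S_i\cap S_j|\ge(k-1)(p+2\nu)+(k-2)q=(k-1)(d+2\nu)-q .$$

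Now (R3), applied to $S_j$ and the sets $S_i\cap S_j$ with $i\neq j$, gives (A.3).

The set defined by (3.3) is thus nonempty. It is closed and convex, and the objective in (3.2) is a strictly convex quadratic. Hence the solution exists and is unique. It is a semialgebraic function of $Z$, and so it is Borel.

The transformation in (3.1) has the form $Z\mapsto ZA$. When $B$ is transformed as in (3.1), the matrices $G_S$ and $F_S(B)$ become $A'G_SA$ and $A'F_S(B)A$, and $M_S$ becomes $A_1'M_SA_1$. Regularity, the constraints and the objective are therefore preserved. The LSE is also equivariant, which completes the proof. □

### A.3. Theorem 3

Suppose that all sets of size $s$ are regular for $Z$. Every $Z^*\in\mathcal Z_m(Z)$ agrees with $Z$ on such a set $S$, which is then regular for $Z^*$. The lower right block of (3.3) gives, for $T=T_{m,\nu,L}$,

$$T(Z^*)'M_ST(Z^*)\le L^3Y_S'Y_S. \tag{A.4}$$

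In particular $T$ is bounded on $\mathcal Z_m(Z)$.

**Proof of Theorem 3.** Let $Z$ have independent standard normal entries. Almost surely, any $p$ rows of $X$ and any $d$ rows of $Z$ are linearly independent. This gives the nonsingularity of $G_S$, and (R1) and (R2) for large $L$.

Let $A_1,\dots,A_r$ be as in (R3) with $\nu=0$. There are finitely many such families. The intersection $\mathcal V$ of the row spaces of the $Z_{A_i}$ has dimension at least $d-q=p$, and its law is rotation invariant. So almost surely $\mathcal V$ projects onto the first $p$ coordinates, and it contains the rows of some matrix $(I_p,B)$. The range of $F_S(B)$ then lies in that of each $G_{A_i}$, and (R3) holds for large $L$.

For large $L$ the LSE also satisfies (3.3), so that it solves (3.2). Together with (A.4), this proves the first statement.

The rank and subspace properties just used are unchanged if row $i$ is divided by $x_{ip}$. The resulting matrix has a positive density on the samples with an intercept, which proves the second statement. □

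### A.4. Theorem 4

We need a standard bound, whose short proof we include.

**Lemma A.1.** *Given $\eta\in(0,1)$ and $K_0>0$, there is $c\in(0,1)$ with the following property. Let $\Gamma$ be an $n_1\times n_2$ standard normal matrix with $n_1,n_2\le n$. With probability at least $1-e^{-K_0n}$, we have $\|\Gamma\|\le\sqrt n/c$ and, if $|n_1-n_2|\ge\eta n$, all $\min(n_1,n_2)$ singular values of $\Gamma$ are at least $c\sqrt n$.*

**Proof.** Since $P(\|\Gamma\|>2\sqrt n+x)\le e^{-x^2/2}$, there is $C\ge1$ such that $P(\|\Gamma\|>C\sqrt n)\le e^{-K_0n}/2$.

Suppose that $n_1\ge n_2+\eta n$. Take a $(c/C)$-net of the unit sphere of $\mathbb R^{n_2}$ with at most $(3C/c)^{n_2}$ points. If $\|\Gamma\|\le C\sqrt n$ and some singular value is below $c\sqrt n$, then $\|\Gamma v\|\le2c\sqrt n$ at some point $v$ of the net. For a given $v$ this has probability at most $(4ec^2n/n_1)^{n_1/2}\le(C_1c)^{n_1}$, where $C_1=2\sqrt{e/\eta}$. The sum over the net is at most $(3CC_1)^nc^{\eta n}$, and it suffices to take $c$ small. □

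**Proof of Theorem 4.** Choose $\delta\in(0,\gamma)$ with $\varepsilon<\varepsilon_0(\alpha+2\delta,\gamma)$, and put $\nu=\lceil\delta n\rceil$. By continuity, (3.4) holds for large $n$. By equivariance we may suppose that $Z$ is standard normal.

Each term of the sum in (R3) exceeds $\nu$, so $r\le1/\delta$. The sets and families in (R1)–(R3) therefore number at most $e^{K_1n}$, with $K_1$ depending only on $\delta$. We use Lemma A.1 with $\eta=\delta/2$, and with $K_0$ so large that all the bounds below hold together with probability at least $1-e^{-n}$.

First, $Z'Z\le c^{-2}nI$. Also $M_A\ge c^2nI$ when $|A|\ge p+\nu$, and $G_A\ge c^2nI$ when $|A|\ge d+\nu$. So (R1) and (R2) hold with $L=c^{-8}$.

Given a family as in (R3), fix subsets $A_i^0\subset A_i$ of size $\min(|A_i|,d-\lceil\nu/2\rceil)$. Then

$$d-|A_i^0|\le(d+2\nu-|A_i|)-\nu/2 .$$

The intersection $\mathcal V$ of the row spaces of the $Z_{A_i^0}$ thus has dimension $h\ge p+\nu/2$. Let $P_{\mathcal V}$ be the orthogonal projector onto $\mathcal V$. Lemma A.1, applied to $Z_{A_i^0}$, gives $G_{A_i}\ge c^2nP_{\mathcal V}$.

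By rotation invariance, given $h$, the space $\mathcal V$ is distributed as the range of a $d\times h$ standard normal matrix $\Gamma$. If $\Gamma_1$ consists of the first $p$ rows of $\Gamma$, then $\Gamma\Gamma_1^+$ has the form $(I_p,B)'$. Apply Lemma A.1 to $\Gamma$ and $\Gamma_1$. Outside an event of probability at most $2e^{-K_0n}$, the space $\mathcal V$ contains the rows of a matrix $(I_p,B)$ of norm at most $c^{-2}$. Then

$$F_S(B)\le c^{-6}nP_{\mathcal V}\le LG_{A_i},$$

which is (R3).

Hence all sets of size $s$ are regular, and (A.4) gives $\operatorname{Err}_m\le L^{3/2}c^{-2}$. Finally, $\|(I_p,\widehat B)\|=\|X^+Z\|\le c^{-2}$. By (A.2), $F_S(\widehat B)\le c^{-6}nI\le LG_S$ for all $S$ of size $s$. So the LSE satisfies (3.3), and $T(Z)=\widehat B$. □

### A.5. Theorem 5

We shall construct a sample with $k$ subsamples. Each of them looks normal, and no coefficient matrix is close to the parameters of all of them. Lemmas A.2 and A.3 show that the construction is hard to see from within one subsample. Lemma A.4 chooses the subsamples.

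For $p\le N$, let $\mathbb S_p$ be the unit sphere of $\mathbb R^p\times\{0\}\subset\mathbb R^N$. Call a random $N\times r$ matrix with orthonormal columns a *$p$-frame* if its first column is uniform on $\mathbb S_p$ and each later column, given the previous ones, is uniform on the unit sphere of their orthogonal complement in $\mathbb R^N$.

**Lemma A.2.** *Fix $r\ge1$ and $\kappa\in(0,1)$. There are $C_0$ and $p_0$ such that the following holds for $N\ge p\ge p_0$. Let $\Pi_1,\dots,\Pi_s$ be orthogonal projectors on $\mathbb R^r$ with*

$$\sum_l\Pi_l\le\kappa\operatorname{diag}(p,N,\dots,N). \tag{A.5}$$

*Let $O$ be an $N\times r$ $p$-frame. Given $O$, let $W$ have independent rows with laws $N_N(0,I-O\Pi_lO')$. Then the law of $W$ has a density $g$ with respect to the standard normal law $\Phi$, and $\int g^2\,d\Phi\le C_0$.*

**Proof.** For $0<\zeta<1$, let $g_\zeta$ be the density obtained with the covariance matrices $I-\zeta O\Pi_lO'$. These laws converge weakly to that of $W$ as $\zeta\uparrow1$. So it suffices to bound $\int g_\zeta^2\,d\Phi$ uniformly in $\zeta$.

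Let $\widetilde O$ be an independent copy of $O$, and put $Q=O'\widetilde O$. Almost surely $\|Q\|<1$. The centered normal densities satisfy $\int\phi_{I-A}\phi_{I-B}/\phi_I=\det(I-AB)^{-1/2}$ when $A,B\ge0$ have norm less than one. Hence

$$\int g_\zeta^2\,d\Phi=E\prod_l\det(I-\zeta^2\Pi_lQ\Pi_lQ'\Pi_l)^{-1/2}\le E\prod_l\det(I-\Pi_lQQ'\Pi_l)^{-1/2}.$$

Put $\Psi=-\log(I-QQ')$. By Jensen's inequality, $-\log(1-v'QQ'v)\le v'\Psi v$ for every unit vector $v$. Summing over an eigenbasis of $\Pi_lQQ'\Pi_l$ in the range of $\Pi_l$ gives

$$-\log\det(I-\Pi_lQQ'\Pi_l)\le\operatorname{tr}(\Pi_l\Psi).$$

By (A.5), the sum of these traces is at most $\kappa N\operatorname{tr}\Psi-\kappa(N-p)\Psi_{11}$.

Let $\Delta=\det(I-QQ')$ and $\Delta_1=1-Q_{11}^2$. Then $\operatorname{tr}\Psi=-\log\Delta$, and the choice $v=e_1$ shows that $\Psi_{11}\ge-\log\Delta_1$. Therefore

$$\int g_\zeta^2\,d\Phi\le E\bigl[\Delta_1^{-\kappa p/2}(\Delta/\Delta_1)^{-\kappa N/2}\bigr]. \tag{A.6}$$

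Now $\Delta$ is the Gram determinant of the columns $o_1,\tilde o_1,o_2,\dots,o_r,\tilde o_2,\dots,\tilde o_r$. It is thus the product of the squared distances from each column to the span of its predecessors. The first factor is 1, and the second is $\Delta_1\sim\operatorname{Beta}((p-1)/2,1/2)$. A later column has $i<2r$ predecessors, of which $i'$ belong to the other frame. Its factor is $\operatorname{Beta}((N-i)/2,i'/2)$, independently of the predecessors. The moment of order $-\kappa N/2$ of this law is

$$\frac{\Gamma\bigl(((1-\kappa)N-i)/2\bigr)\ \Gamma\bigl((N-i+i')/2\bigr)}{\Gamma\bigl(((1-\kappa)N-i+i')/2\bigr)\ \Gamma\bigl((N-i)/2\bigr)},$$

which tends to $(1-\kappa)^{-i'/2}$ as $N\to\infty$. The same calculation, with $p$ in place of $N$, applies to $\Delta_1$. So (A.6) is bounded. □

**Lemma A.3.** *Let $N>p$. Let $\Gamma$ be $N\times N$ standard normal, let $\beta$ be uniform on $\mathbb S_p$, and let $\chi>0$ with $\chi^2\sim\chi^2_{N-p}$, all independent. Write*

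$$\bar A=\Gamma(I-\beta\beta')+\chi e_1\beta'=H'U,$$

*with $H$ orthogonal and $U$ upper triangular with positive diagonal. Then $H$ is a $p$-frame.*

**Proof.** The law of $\bar A$ is invariant under left multiplication by orthogonal matrices that fix $e_1$. So $H$ is uniform given $He_1$. Since $\bar A\beta=\chi e_1$, we have $\chi=\|U\beta\|$ and $He_1=U\beta/\|U\beta\|$.

Suppose for a moment that $\chi^2$ had $N$ degrees of freedom. Given $\beta$, left multiplication by an independent uniform orthogonal matrix would make $\bar A$ standard normal. So $U'U=\bar A'\bar A$, and hence $U$, would be independent of $\beta$.

With respect to that law, the true law has a density proportional to $\chi^{-p}=\|U\beta\|^{-p}$. Thus, given $U$, the density of $\beta$ on $\mathbb S_p$ is proportional to $\|U\beta\|^{-p}$. Since $U$ maps $\mathbb R^p\times\{0\}$ onto itself, this is the law of $U^{-1}w/\|U^{-1}w\|$ for $w$ standard normal in that subspace. Hence $He_1$ is uniform on $\mathbb S_p$. □

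Given $k\ge2$ and $\rho\in(-1/(k-1),1)$, let $v_1,\dots,v_k\in\mathbb R^d$ be unit vectors with all mutual inner products equal to $\rho$. They are linearly independent. Put $v_0=\sum_jv_j$, and let $\omega>0$ be the distance from $v_0$ to the line through $v_j$, which is the same for all $j$. For $J\subset\{1,\dots,k\}$, let $P_J$ be the orthogonal projector onto the span of $\{v_i:i\in J\}$.

Let the columns of the $d\times(d-1)$ matrix $R_j$ be an orthonormal basis of $v_j^\perp$. Choose it so that its first $k-1$ columns lie in the span of $v_1,\dots,v_k$ and $R_j'v_0=\omega e_1$. If $j\in J$, then

$$R_j'P_JR_j=\operatorname{diag}(\Pi_{j,J},0),$$

where $\Pi_{j,J}$ is an orthogonal projector of rank $|J|-1$ on $\mathbb R^{k-1}$.

**Lemma A.4.** *Assume A2, and let $\max(1/2,\alpha+\gamma)<a<1-\varepsilon_0(\alpha,\gamma)$. There are $k$, $\rho$ and $\kappa<1$, and for all large $n$ there are sets $J_1,\dots,J_n\subset\{1,\dots,k\}$, with the following properties. The sets $S_j=\{l:j\in J_l\}$ have a common size $s_n$, with $s_n/n\to a$, and*

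$$\sum_{l\in S_j}\Pi_{j,J_l}\le\kappa\operatorname{diag}(p,d-1,\dots,d-1),\qquad1\le j\le k .$$

**Proof.** If $a<(1+\alpha)/2$, take $k=2$. Otherwise take $k\ge3$ with $a<a_k$. Put $t=\lfloor ka\rfloor$, so that $1\le t\le k-1$.

Let $J$ be a random subset of $\{1,\dots,k\}$ with $|J|\in\{t,t+1\}$ and $E|J|=ka$, uniformly distributed given its size. Then $P(j\in J)=a$. Put $\Lambda=E[1_{\{j\in J\}}\Pi_{j,J}]$. Since $a<a_k$,

$$\operatorname{tr}\Lambda=\frac{E[|J|(|J|-1)]}k=2ta-\frac{t(t+1)}k<\alpha+(k-2)(\alpha+\gamma). \tag{A.7}$$

The permutations of the indices other than $j$ act orthogonally on $\mathbb R^{k-1}$ and commute with $\Lambda$. Their fixed vectors are the multiples of $e_1$, and for $k\ge3$ they act irreducibly on $e_1^\perp$. Hence $\Lambda=\operatorname{diag}(\lambda_0,\lambda_1,\dots,\lambda_1)$. We claim that $\rho$ can be chosen so that

$$\lambda_0<\alpha,\qquad\lambda_1<\alpha+\gamma. \tag{A.8}$$

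For $k=2$ there is no $\lambda_1$, and (A.8) is (A.7). Let $k\ge3$, and put $b=v_0'v_j$. Then $\|P_Jv_0\|^2=b^2|J|/(1+(|J|-1)\rho)$. Therefore

$$e_1'\Pi_{j,J}e_1=\frac{\|P_Jv_0\|^2-b^2}{\|v_0\|^2-b^2}=\frac{\varphi(|J|)}{\varphi(k)},\qquad\varphi(i)=\frac{i-1}{1+(i-1)\rho},$$

and $\lambda_0=E[|J|\varphi(|J|)]/(k\varphi(k))$ is continuous in $\rho$.

As $\rho\uparrow1$, $\lambda_0$ tends to $(ka-1)/(k-1)\ge2a-1\ge\alpha$. As $\rho\downarrow-1/(k-1)$, it tends to $\pi=P(|J|=k)$. We have $\pi<\alpha$. Indeed, if $\pi>0$, then $t=k-1$ and $\operatorname{tr}\Lambda=(k-2)a+\pi$, so the inequality follows from (A.7) and $a>\alpha+\gamma$.

We can therefore take $\lambda_0$ smaller than $\alpha$ and arbitrarily close to it. Then (A.7) gives (A.8).

Finally, for each nonempty $J^0$, set $J_l=J^0$ for $\lfloor nP(J=J^0)\rfloor$ indices $l$. Set $J_l=\emptyset$ for the remaining indices. Then $\sum_{l\in S_j}\Pi_{j,J_l}\le n\Lambda$, and the lemma follows from (A.8) and A2. □

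We also use two published results. Let $\mathcal T$ be the group of $d\times d$ upper triangular matrices with positive diagonal.

(F1) Being solvable, $\mathcal T$ is amenable and satisfies Reiter's condition [15]. That is, for every compact $\mathcal K\subset\mathcal T$ and every $\eta>0$ there is a random $D\in\mathcal T$ such that, for all $U\in\mathcal K$, the laws of $UD$ and $D$ are within $\eta$ in total variation.

(F2) Let $Z$ have $n$ i.i.d. rows, and let $\mathcal B$ be a compact set of matrices with $P(Z\in\mathcal B)>0$. The probability that $Z$ differs from every element of $\mathcal B$ in at least $u$ rows is at most $e^{-u^2/n}/P(Z\in\mathcal B)$ [19, Proposition 2.1.1].

Sets defined below through the existence of a contaminated sample are projections of Borel sets, and so they are universally measurable.

**Proof of Theorem 5.** Choose $a$ with $\max(1-\varepsilon,1/2,\alpha+\gamma)<a<1-\varepsilon_0$, which is possible by Theorem 1(a). Apply Lemma A.4, and let $n$ be large.

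*Step 1: a sample with $k$ explanations.* Take the following independent random elements:

- an $n\times d$ matrix $V$ with independent rows of laws $N_d(0,I-P_{J_l})$;
- a $d\times d$ standard normal matrix $\Gamma$ and a standard normal vector $\xi\in\mathbb R^n$;
- a vector $\beta$ uniform on $\mathbb S_p\subset\mathbb R^d$, and $\chi>0$ with $\chi^2\sim\chi^2_{q-1}$.

For $\sigma>0$ put

$$A=\Gamma(I-\beta\beta')+(\chi/\omega)v_0\beta',\qquad Z^\sigma=VA+\sigma\xi e_d' .$$

The matrix $A$ is almost surely nonsingular.

Fix $j$. The rows of $V_{S_j}$ are orthogonal to $v_j$, so $V_{S_j}A=(V_{S_j}R_j)(R_j'A)$. The first $d-1$ columns of $R_j'A$ form a matrix as in Lemma A.3, with $N=d-1$. Thus $R_j'A=H_j'(\bar U_j,f_j)$, where $H_j$ is a $p$-frame independent of $V$, $\bar U_j$ is upper triangular with positive diagonal, and $f_j$ is a vector. Consequently

$$Z^\sigma_{S_j}=W_jU_j,\qquad W_j=(V_{S_j}R_jH_j',\ \xi_{S_j}),\qquad U_j=\begin{pmatrix}\bar U_j&f_j\\0&\sigma\end{pmatrix}\in\mathcal T. \tag{A.9}$$

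By Lemma A.4, Lemma A.2 applies to the first $d-1$ columns of $W_j$, with $O$ formed by the first $k-1$ columns of $H_j$. The last column of $W_j$ is standard normal and independent of the others. The Cauchy–Schwarz inequality now gives, for every measurable set $\mathcal A$,

$$P(W_j\in\mathcal A)^2\le C_0\,\Phi(\mathcal A). \tag{A.10}$$

*Step 2: the explanations are incompatible.* Let $U\in\mathcal T$ have diagonal blocks $U_{11}$ and $U_{22}$ of orders $p$ and $q$. If $W$ is standard normal, then $WU$ follows A1 with the parameter $\theta(U)$ given by

$$B_0=U_{11}^{-1}U_{12},\qquad\Sigma_0=U_{22}'U_{22},\qquad M_0=U_{11}'U_{11}.$$

The corresponding error is $\ell_U(B)=\|(U_{11}B-U_{12})U_{22}^{-1}\|$. Since $U_{11}(I_p,B)U^{-1}=(I_p,(U_{11}B-U_{12})U_{22}^{-1})$, every $w\in\mathbb R^d$ satisfies

$$\|(I_p,B)w\|\le\|U_{11}^{-1}\|\,(1+\ell_U(B))\,\|Uw\|. \tag{A.11}$$

Put $w_j=A^{-1}v_j$. Since $R_j'Aw_j=0$, we have $\|U_jw_j\|\le\sigma\|w_j\|$. On the other hand, $\sum_jw_j=A^{-1}v_0=(\omega/\chi)\beta$, and the last $q$ coordinates of this vector vanish. Summing (A.11) over $j$, we get for every $B$

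$$\frac\omega\chi\le\sigma\Bigl(1+\max_j\ell_{U_j}(B)\Bigr)\sum_j\|(U_j)_{11}^{-1}\|\,\|w_j\| .$$

Neither the left side nor the last sum depends on $\sigma$. So we can fix $\sigma$ such that, with probability at least $1/2$,

$$\inf_B\max_j\ell_{U_j}(B)>K. \tag{A.12}$$

For $D\in\mathcal T$ we have $\ell_{UD}(D_{11}^{-1}(D_{12}+BD_{22}))=\ell_U(B)$. Hence (A.12) is preserved when every $U_j$ is replaced by $U_jD$.

*Step 3: passing to a fixed parameter.* Let $\mathcal B_j$ be the set of pairs $(W,U)$ for which some $n\times d$ matrix $Z^*$ satisfies

$$Z^*_{S_j}=WU\qquad\text{and}\qquad\ell_U(T(Z^*))>K .$$

Choose a compact subset of $\mathcal T$ that contains all the $U_j$ with probability at least $1-1/(8k)$. Take $D$ from (F1) with $\eta=1/(8k)$, independent of everything else. For each $j$, the laws of $(W_j,U_jD)$ and $(W_j,D)$ are then within $1/(4k)$ in total variation.

On the event (A.12), the choice $Z^*=Z^\sigma D$ and (A.9) show that $(W_j,U_jD)\in\mathcal B_j$ for some $j$. Thus there is a $j$ with

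$$P\bigl((W_j,D)\in\mathcal B_j\bigr)\ge\frac1{2k}-\frac1{4k}=\frac1{4k}.$$

Since $D$ and $W_j$ are independent, some nonrandom $U$ satisfies $P((W_j,U)\in\mathcal B_j)\ge1/(4k)$. By (A.10), under $\theta=\theta(U)$ the event $(Z_{S_j}U^{-1},U)\in\mathcal B_j$ has probability at least $c_0=1/(16k^2C_0)$. On this event, replacing at most $n-s_n$ rows of $Z$ makes the error of $T$ exceed $K$.

*Step 4: amplification.* Apply (F2) to a compact subset of that event with probability at least $c_0/2$, taking $u=m-(n-s_n)$. We obtain

$$P_\theta\bigl(\operatorname{Err}_m(T,Z,\theta)>K\bigr)\ge1-(2/c_0)e^{-u^2/n}.$$

Here $u/n\to\varepsilon-(1-a)>0$, and $c_0$ does not depend on $n$, $T$ or $K$. This proves the theorem. □

**Proof of the Corollary.** The first statement follows from Theorem 4.

For the second, we may decrease $\varepsilon$ so that $\varepsilon_0<\varepsilon<1-\alpha-\gamma$. For large $n$, all matrices in $\mathcal Z_m(Z)$ then have rank $d$ almost surely. If $T$ is equivariant, the law of $\operatorname{Err}_m(T,Z,\theta)$ under $P_\theta$ therefore does not depend on $\theta$. Letting $K\to\infty$ in Theorem 5 gives $P_\theta(\operatorname{Err}_m=\infty)\ge1-e^{-cn}$ for every $\theta$. On this event $\varepsilon^*(Z,T)\le m/n\le\varepsilon$. □
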